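# Level Function Method with Square-Summable Errors for Quasiconvex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we consider the minimization of a continuous quasiconvex function over a closed convex subset of $\mathbb R^n$ or of a Hilbert space, given a bound $d$ on its diameter. For $M$-Lipschitz level functions, the projected level function method of Xu reduces the best error to $O(Md/\sqrt N)$ in $N$ iterations. We propose a method for which the squares of the best errors, measured at any feasible point that has not been cut off, have a sum $O(M^2d^2)$, uniformly in $N$ and in the dimension. The method calculates one level function per iteration and does not use the optimal value. For each Lipschitz objective function, its best value converges at the rate $o(1/\sqrt N)$. We also apply the method to variational inequalities. Finally, we show by examples that square summability cannot be improved independently of the dimension, and that the method of Xu does not satisfy the new estimate.

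**Key Words.** Level functions, quasiconvex functions, level methods, complexity estimates, deflation.

## 1. Introduction

The level method of Lemaréchal, Nemirovskii, and Nesterov (Ref. 1) is a stabilized cutting plane method whose efficiency estimate does not depend on the dimension. Xu (Ref. 2) extended it to the minimization of a continuous quasiconvex function $f$ over a compact convex set $C$ of diameter $d$. At the iterate $x_i$, his method calculates a level function $\sigma_{x_i}$. This is a convex function which vanishes at $x_i$ and is negative wherever $f<f(x_i)$. Let

$$\sigma_i=\max_{j\le i}\sigma_{x_j},\qquad \Delta(i)=-\min_{x\in C}\sigma_i(x).$$

For $M$-Lipschitz level functions, Theorem 3.3 of Ref. 2 gives $\Delta(i)\le\epsilon$ once

$$i>M^2d^2\epsilon^{-2}\lambda^{-2}(1-\lambda^2)^{-1},$$

where $\lambda\in(0,1)$ is a parameter. The factor depending on $\lambda$ is at least 4. For the best $\lambda$, and with an absolute constant $c$, the theorem says that

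$$N\sigma_N(u)^2\le cM^2d^2,\quad\text{for every }u\in C\text{ with }\sigma_N(u)\le0.\tag{1}$$

Estimates of this type are well understood. Normalized subgradient methods have the same order (Refs. 3–4), and this order is optimal in high dimension (Ref. 5). For convex functions and prescribed $N$, exactly optimal methods are known (Refs. 6–7). There are also methods which adapt to an unknown distance or growth condition (Refs. 8–9). Recently, Obozov and Gasnikov (Ref. 10) obtained the optimal order in every dimension $n$. In the present notation, it is $1+n\ln(1+M^2d^2/(n\epsilon^2))$.

These worst-case results treat one value of $N$ at a time, and the worst problem changes with $N$. They leave open whether a single problem can be that hard at all iterations. We show that, for a suitable method, it cannot. Under the assumptions of (1), and with $d$ known, our method satisfies

$$\sum_{i=1}^N\sigma_i(u)^2\le cM^2d^2.\tag{2}$$

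Replacing every term of (2) by the smallest one gives (1). In the other direction, summing the optimal worst-case bounds gives (2) only with an additional factor $\ln(1+\min\{N,n\})$. We prove that the method of Ref. 2 does incur such a factor.

For a Lipschitz objective function, we obtain $\min_{i\le N}f(x_i)-\min_Cf=o(N^{-1/2})$ on each problem, even in infinite dimension. Conversely, in high dimension, every positive nonincreasing square-summable sequence of errors can be forced, after scaling, on any deterministic method.

The closest results known to us concern convex functions and need more information. The stepsize of Polyak (Ref. 11) gives square-summable errors, but it uses the optimal value. Exact minimization over the span of the previous subgradients (Ref. 12) produces orthogonal subgradients, so that the Bessel inequality applies, but it solves a minimization problem for $f$ at each step. We know of no earlier dimension-free estimate of the type (2) based on one cut per iteration alone, even for convex functions. For accelerated proximal gradient methods, an analogous passage from $O$ to $o$ is due to Attouch and Peypouquet (Ref. 13).

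Several of our tools come from online learning. The quadratic surrogate and the weights placed on the stepsizes follow van Erven and Koolen (Ref. 14). The use of nonnegative errors to absorb the quadratic term appears in Ref. 15. We also use standard estimates for the Widrow–Hoff rule (Ref. 16) and for recursive least squares (Ref. 17), and a treatment of constraints due to Cutkosky (Ref. 18). Keeping a subspace between restarts is familiar from Krylov methods (Ref. 19). Our contribution is a rule for enlarging this subspace so that the leading errors of different stages are charged to mutually orthogonal components of $u$. The absolute constants obtained are large, and we make no claim about practical performance.

Throughout, $X$ is $\mathbb R^n$ or a real Hilbert space, and $f:X\to\mathbb R$ is continuous and quasiconvex. The set $C\subset X$ is nonempty, closed, and convex, with diameter at most $d$, where $d>0$. We fix $x_0\in C$ and translate the coordinates so that $x_0=0$. We write $\pi(y,C)$ for the projection of $y$ on $C$. The letter $c$ denotes positive absolute constants, which may change from line to line.

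Section 2 defines the errors attached to level functions. Section 3 presents the method and proves the main estimate. Section 4 treats variational inequalities, and Section 5 contains the worst-case examples.

## 2. Level Functions and Their Errors

In this section, we recall the definition from Ref. 2 and reduce our estimates to statements about unit vectors.

**Definition 2.1.** A continuous convex function $\sigma:X\to\mathbb R$ is a level function of $f$ at $x$ if $\sigma(x)=0$ and if $\sigma(y)<0$ whenever $f(y)<f(x)$.

The following facts are standard; see Refs. 2–4.

**Proposition 2.1.** Let $\sigma$ be a level function of $f$ at $x$, and let $g\in\partial\sigma(x)$. If $g=0$, then $x$ minimizes $f$. Otherwise, let $a=g/\|g\|$, $u\in X$, and $r=\langle a,x-u\rangle$. Then:

(a) $-\sigma(u)\le\|g\|r$; in particular, $r>0$ if $f(u)<f(x)$;

(b) $f(x)\le f(u+ra)$.

**Proof.** We have $\sigma(y)\ge\langle g,y-x\rangle$ for all $y$, and $\sigma(y)\ge0$ implies $f(y)\ge f(x)$. This settles the case $g=0$. Taking $y=u$ gives (a), and taking $y=u+ra$ gives (b). □

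Given iterates $x_1,x_2,\ldots$ in $C$ and corresponding unit vectors $a_1,a_2,\ldots$, we define the error, the best error, and the mean error at $u\in C$ by

$$r_i(u)=\langle a_i,x_i-u\rangle,\qquad \delta_i(u)=\min_{j\le i}r_j(u),\qquad \bar r_i(u)=\frac1i\sum_{j=1}^ir_j(u).$$

Note that $|r_i(u)|\le d$.

Our method produces auxiliary points outside $C$. They are handled by the following device from Ref. 18.

**Proposition 2.2.** Let $\|a\|=1$, $y\in X$, and $p=\pi(y,C)$. Set $\tilde a=a$ if $\langle a,y-p\rangle\ge0$, and otherwise set

$$\tilde a=a-\frac{\langle a,y-p\rangle}{\|y-p\|^2}(y-p).$$

Then, $\|\tilde a\|\le1$, $\langle\tilde a,y-p\rangle\ge0$, and $\langle\tilde a,u-p\rangle\le\langle a,u-p\rangle$ for all $u\in C$.

**Proof.** Only the second case needs an argument. There, $\tilde a$ is the component of $a$ orthogonal to $y-p$, which gives the first two assertions. Moreover, $\tilde a-a$ is a positive multiple of $y-p$, and $\langle y-p,u-p\rangle\le0$ for $u\in C$. □

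## 3. Deflated Level Function Method

We begin with two lemmas on sequences of affine functions. In both, $V$ is a finite-dimensional subspace of $X$. The first lemma is a form of the usual estimate for recursive least squares (Ref. 17).

**Lemma 3.1.** Let $\zeta_1,\ldots,\zeta_t:V\to\mathbb R$ be affine and 1-Lipschitz. Let $\theta_j$ minimize

$$J_j(\theta)=\|\theta\|^2+\sum_{l<j}\zeta_l(\theta)^2$$

over $V$. If $0\le\rho_j\le\min\{\zeta_j(\theta_j),G\}$ for $j\le t$, then

$$\sum_{j=1}^t\rho_j^2\le\min_VJ_{t+1}+G^2(\dim V)\ln(1+t).$$

**Proof.** Let $q_j\in V$ be the gradient of $\zeta_j$. In an orthonormal basis of $V$, set

$$A_j=I+\sum_{l<j}q_lq_l^T,\qquad \mu_j=\langle q_j,A_j^{-1}q_j\rangle.$$

Then,

$$J_j(\theta)=\min J_j+\langle A_j(\theta-\theta_j),\theta-\theta_j\rangle.$$

Since $\zeta_j(\theta_j)=\zeta_j(\theta)-\langle q_j,\theta-\theta_j\rangle$, the Cauchy–Schwarz inequality gives

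$$\zeta_j(\theta_j)^2\le(1+\mu_j)\big[\zeta_j(\theta)^2+\langle A_j(\theta-\theta_j),\theta-\theta_j\rangle\big].$$

Consequently,

$$\min J_{j+1}-\min J_j\ge\frac{\rho_j^2}{1+\mu_j}\ge\rho_j^2-G^2\ln(1+\mu_j),$$

where we used $\mu/(1+\mu)\le\ln(1+\mu)$. Sum over $j$, and note that $\min J_1=0$ and

$$\prod_{j=1}^t(1+\mu_j)=\det A_{t+1}\le(1+t)^{\dim V}.\qquad\square$$

The second lemma considers a gradient method started simultaneously from every point of $V$. It selects one trajectory, independently of $u$, whose progress toward $u$ is accounted for by a single new direction.

**Lemma 3.2.** Let $P$ be the orthogonal projector on $V$, let $0<h<1$, and let $\xi_1,\ldots,\xi_t:X\to\mathbb R$ be affine and 1-Lipschitz. For $\theta\in V$, define

$$Y_1(\theta)=\theta,\qquad \zeta_j(\theta)=\xi_j(Y_j(\theta)),\qquad Y_{j+1}(\theta)=Y_j(\theta)-h\zeta_j(\theta)\nabla\xi_j.$$

Then:

(a) the functions $\zeta_j$ are affine and 1-Lipschitz, and the equation $(1+h)\theta=PY_{t+1}(\theta)$ has a unique solution $\hat\theta\in V$;

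(b) if a subspace $V'$ contains $V$ and $v=Y_{t+1}(\hat\theta)$, then, for every $u\in X$,

$$(1-h)\min_VJ_{t+1}\le\sum_{j=1}^t\xi_j(u)^2+\|u\|^2+\frac{\operatorname{dist}(u,V)^2-\operatorname{dist}(u,V')^2}{h},$$

where $J_{t+1}$ is as in Lemma 3.1.

**Proof.** The linear part of the map $y\mapsto y-h\xi_j(y)\nabla\xi_j$ is self-adjoint with spectrum in $[0,1]$. Thus, every $Y_j$ is affine and nonexpansive, and $(1+h)^{-1}PY_{t+1}$ is a contraction of $V$. This proves (a).

For (b), write $y_j=Y_j(\hat\theta)$ and $\hat\zeta_j=\zeta_j(\hat\theta)$. Since $\langle\nabla\xi_j,y_j-u\rangle=\hat\zeta_j-\xi_j(u)$,

$$\begin{aligned}\|y_{j+1}-u\|^2&\le\|y_j-u\|^2-2h\hat\zeta_j(\hat\zeta_j-\xi_j(u))+h^2\hat\zeta_j^2\\&\le\|y_j-u\|^2-h(1-h)\hat\zeta_j^2+h\xi_j(u)^2.\end{aligned}$$

Hence,

$$(1-h)\sum_{j=1}^t\hat\zeta_j^2\le\sum_{j=1}^t\xi_j(u)^2+\frac{\|u-\hat\theta\|^2-\|u-v\|^2}{h}.\tag{3}$$

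Now split both distances along $V$ and $V^\perp$. Since $Pv=(1+h)\hat\theta$ and $v+V\subset V'$,

$$\|u-\hat\theta\|^2=\|Pu-\hat\theta\|^2+\operatorname{dist}(u,V)^2,$$

$$\|u-v\|^2\ge\|Pu-(1+h)\hat\theta\|^2+\operatorname{dist}(u,V')^2.$$

Moreover,

$$\begin{aligned}\|Pu-\hat\theta\|^2-\|Pu-(1+h)\hat\theta\|^2&=2h\langle u,\hat\theta\rangle-(2h+h^2)\|\hat\theta\|^2\\&\le h(\|u\|^2-\|\hat\theta\|^2).\end{aligned}$$

Substitution in (3) shows that $\|\hat\theta\|^2+(1-h)\sum_j\hat\zeta_j^2$ is at most the right-hand side in (b). This quantity is at least $(1-h)J_{t+1}(\hat\theta)$. □

### 3.1. Description of the Method

The method proceeds in stages. Stage $k$ has $b_k$ iterations and combines $k$ stepsizes, all of which share the same level functions.

**Algorithm 3.1.** Deflated Level Function Method.

**Step 1.** Set $V_1=\{0\}$, $k=1$, and $i=1$.

**Step 2.** Set

$$b_k=\lfloor\exp\sqrt k\rfloor,\qquad \gamma=\frac1{2\sqrt k},\qquad D=\frac d\gamma.$$

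For $s=1,\ldots,k$, set

$$h_s=\frac{\gamma\exp(-s\gamma)}{\sqrt{b_k}},\qquad w^s=\frac1k,$$

and define $Y^s(\theta)=\theta$ and $J^s(\theta)=\|\theta\|^2$ for $\theta\in V_k$.

**Step 3.** Perform the following $b_k$ times.

(a) For each $s$, let $\theta^s$ minimize $J^s$ over $V_k$, and set $y^s=Y^s(\theta^s)$ and $p^s=\pi(y^s,C)$. Set

$$x_i=\sum_{s=1}^kw^sp^s.$$

(b) Calculate a level function $\sigma_{x_i}$ and $g_i\in\partial\sigma_{x_i}(x_i)$. If $g_i=0$, stop. Otherwise, set $a_i=g_i/\|g_i\|$.

(c) For each $s$, obtain $\tilde a^s$ from $a_i$ and $y^s$ as in Proposition 2.2, and set

$$z^s=\langle a_i,p^s-x_i\rangle,\qquad \xi^s(y)=D+z^s+\langle\tilde a^s,y-p^s\rangle,\qquad \zeta^s=\xi^s\circ Y^s.$$

Then, update

$$J^s:=J^s+(\zeta^s)^2,\qquad Y^s:=Y^s-h_s\zeta^s\tilde a^s,\qquad w^s:=w^s\Big(1-\frac{z^s}{2D}\Big).$$

(d) Set $i:=i+1$.

**Step 4.** Let $P_k$ be the orthogonal projector on $V_k$. For each $s$, find the solution $\hat\theta^s\in V_k$ of $(1+h_s)\theta=P_kY^s(\theta)$. Set

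$$V_{k+1}=V_k+\operatorname{span}\{Y^s(\hat\theta^s):s=1,\ldots,k\}.$$

Set $k:=k+1$, and go to Step 2.

The iterates are feasible. Indeed, suppose that the weights are positive and sum to one. Then $x_i\in C$, $|z^s|\le d\le D/2$, and $\sum_sw^sz^s=0$. Thus, the new weights are again positive and sum to one.

The maps $Y^s$ are affine, the functions $J^s$ are quadratic, and $\dim V_k\le k(k-1)/2$. Iteration $i$ belongs to a stage $k\le1+\ln^2i$. In $\mathbb R^n$, with rank-one updates, it takes $k$ projections on $C$ and $O(nk^3)$ further operations. Step 4 takes $O(nk^5)$ operations per stage. No old level functions are stored, and the iterations use neither $M$ nor any value of $f$.

### 3.2. Convergence Analysis

The next proposition and theorem hold for arbitrary unit vectors $a_i$ in Step 3(b), however they depend on the past.

**Proposition 3.1.** Let $u\in C$ satisfy $r_i(u)\ge0$ for $i\le N$. Let $E_k$ be the sum of $r_i(u)$ over the iterations $i\le N$ of stage $k$. Then, there exist numbers $\beta_k\ge0$ such that

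$$\sum_k\beta_k^2\le\|u\|^2,\qquad E_k\le(1+k^{-1/2})\sqrt{b_k}\,\beta_k+2dk^3.$$

**Proof.** If iteration $N$ falls inside a stage, define the next subspace, for this proof only, by applying Step 4 immediately after iteration $N$. For the stages containing an iteration $i\le N$, let

$$\beta_k^2=\operatorname{dist}(u,V_k)^2-\operatorname{dist}(u,V_{k+1})^2.$$

For later stages, let $\beta_k=0$. The sum telescopes, which gives the first assertion. In particular, $\beta_k\le\|u\|\le d$.

Fix a stage $k$ and an index $s$. Write $b=b_k$ and $h=h_s$. Number the iterations of this stage up to $N$ by $j=1,\ldots,t$, where $t\le b$. Drop the superscript $s$, and let $\rho_j=D+z_j$. Then, $0\le\rho_j\le3D/2$.

The final weight is at most one, so

$$\prod_{j=1}^t\Big(1-\frac{z_j}{2D}\Big)\le k.$$

Using $\ln(1-z)\ge-z-z^2$ for $|z|\le1/4$, we obtain

$$\sum_{j=1}^t\rho_j^2\ge tD^2-4D^2\ln k.$$

By Proposition 2.2, $\zeta_j(\theta_j)=\xi_j(y_j)\ge\rho_j$. Hence, Lemmas 3.2(a) and 3.1 give

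$$\min J_{t+1}\ge tD^2-A,\qquad A=D^2\big[4\ln k+\tfrac94(\dim V_k)\ln(1+b)\big].\tag{4}$$

Proposition 2.2 also gives

$$0\le D-2d\le\xi_j(u)\le D-r_j(u).$$

Since $0\le r_j(u)\le d$, it follows that

$$\sum_{j=1}^t\xi_j(u)^2\le tD^2-(2D-d)E_k.\tag{5}$$

Inserting (4) and (5) in Lemma 3.2(b), we have

$$(2D-d)E_k\le hbD^2+\frac{\beta_k^2}{h}+A+d^2.$$

With $\tau_s=d\exp(-s\gamma)$, this reads

$$(2-\gamma)DE_k\le D\sqrt b\Big(\tau_s+\frac{\beta_k^2}{\tau_s}\Big)+A+d^2.\tag{6}$$

Inequality (6) holds for every $s$, and we now choose $s$. If $\beta_k\ge\tau_k$, there is an $s$ with $\tau_s\le\beta_k\le\tau_s\exp\gamma$. Since $\gamma\le1/2$,

$$\tau_s+\beta_k^2/\tau_s\le2\beta_k\cosh\gamma\le(2+\gamma)\beta_k.$$

If $\beta_k<\tau_k$, take $s=k$. Since $\tau_k=d\exp(-\sqrt k/2)\le d/\sqrt b$,

$$\tau_k+\beta_k^2/\tau_k\le d/\sqrt b+\beta_k.$$

In both cases,

$$E_k\le\frac{2+\gamma}{2-\gamma}\sqrt b\,\beta_k+\frac{Dd+d^2+A}{(2-\gamma)D}.$$

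The first fraction is at most $1+2\gamma=1+k^{-1/2}$. For the second, we use

$$Dd+d^2\le\tfrac34D^2,\qquad \dim V_k\le\tfrac12k(k-1),\qquad \ln(1+b)\le\tfrac43\sqrt k.$$

Thus, the second fraction is at most

$$D\big[\tfrac12+\tfrac83\ln k+k^{5/2}-k^{3/2}\big]\le Dk^{5/2}=2dk^3,$$

because $\tfrac12+\tfrac83\ln k\le k^{3/2}$ for every integer $k\ge1$. □

We can now state the main result.

**Theorem 3.1.** Let $\{x_i\}$ be generated by Algorithm 3.1, and let $u\in C$ satisfy $r_i(u)\ge0$ for $i\le N$. Then:

(a) $\displaystyle\sum_{i=1}^N\delta_i(u)^2\le\sum_{i=1}^N\bar r_i(u)^2\le cd^2$;

(b) for $1\le K\le N$,

$$\Big(\sum_{i=K}^N\delta_i(u)^2\Big)^{1/2}\le\|u-x_0\|+\frac{cd}{\ln(K+1)};$$

(c) if the sequence is infinite and $r_i(u)\ge0$ for all $i$, then $\delta_i(u)\le\bar r_i(u)=o(i^{-1/2})$.

**Proof.** For $l\ge1$, let

$$S_l=\Big(\sum_{k\ge l}E_k^2/b_k\Big)^{1/2}.$$

By Proposition 3.1 and the Minkowski inequality,

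$$S_l\le(1+l^{-1/2})\|u\|+2d\Big(\sum_{k\ge l}k^6/b_k\Big)^{1/2}\le\|u\|+\frac{cd}{\sqrt l}.\tag{7}$$

The last step uses $\|u\|\le d$ and $\sum_kk^7/b_k<\infty$. We also have $b_1=2$, $b_2=4$, and

$$b_{k+1}\le(b_k+1)\exp\big(1/(2\sqrt k)\big).$$

Therefore,

$$b_{k+1}/b_k\le\min\{2,\,1+c/\sqrt k\}.\tag{8}$$

(a) The first inequality follows from $0\le\delta_i(u)\le\bar r_i(u)$. Let $t_j=E_k/b_k$ for every index $j$ of stage $k$. Then, $\sum_jt_j^2=S_1^2$. By (8), the stage containing $i$ ends no later than iteration $3i$. Thus,

$$\bar r_i(u)\le3\cdot\frac1{3i}\sum_{j\le3i}t_j.$$

The Hardy inequality (Ref. 20, Theorem 326) states that

$$\sum_i\Big(\frac1i\sum_{j\le i}t_j\Big)^2\le4\sum_jt_j^2$$

for nonnegative $t_j$. Hence, $\sum_{i\le N}\bar r_i(u)^2\le36S_1^2\le cd^2$.

(b) If $K\le2$, the assertion follows from (a). Otherwise, $K$ belongs to a stage $l+1$ with $l\ge1$. If $i\le N$ belongs to stage $k+1$, then stage $k$ is complete, and $\delta_i(u)\le E_k/b_k$. By (8),

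$$\sum_{i=K}^N\delta_i(u)^2\le\sum_{k\ge l}b_{k+1}\frac{E_k^2}{b_k^2}\le\Big(1+\frac c{\sqrt l}\Big)S_l^2.$$

By (7), the square root of the right-hand side is at most $\|u\|+cd/\sqrt l$. Finally, $K\le(l+1)\exp\sqrt{l+1}$, so that $\ln(K+1)\le c\sqrt l$.

(c) The sequence $i\bar r_i(u)$ is nondecreasing. Thus, $\bar r_j(u)\ge\bar r_i(u)/2$ for $i\le j\le2i$, and

$$i\,\bar r_i(u)^2\le4\sum_{j\ge i}\bar r_j(u)^2.$$

The right-hand side tends to zero by (a). □

The first corollary expresses the theorem in the terms of Ref. 2.

**Corollary 3.1.** Assume that Algorithm 3.1 completes $N$ iterations and that its level functions are $M$-Lipschitz. Then:

(a) inequality (2) holds for every $u\in C$ with $\sigma_N(u)\le0$;

(b) $\displaystyle\Delta(N)\le\Big(1+\frac c{\ln(N+1)}\Big)\frac{Md}{\sqrt N}$.

**Proof.** We have $\|g_i\|\le M$. If $\sigma_N(u)\le0$, then Proposition 2.1(a) gives

$$r_i(u)\ge0,\qquad 0\le-\sigma_i(u)\le M\delta_i(u),\qquad i\le N.$$

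Part (a) now follows from Theorem 3.1(a).

For (b), we may assume that $\Delta(N)>0$. Let $u$ minimize $\sigma_N$ over the weakly compact set $C$. Then, $\delta_i(u)\ge\Delta(N)/M$ for $i\le N$. Apply Theorem 3.1(b) with $K=\lceil\sqrt N\rceil$, and note that $N/(N-K+1)\le1+c/\sqrt N$. □

If the level functions are $M$-Lipschitz only on $C$, take for $g_i$ a subgradient at $x_i$ of the convex function

$$y\mapsto\min_{z\in C}\{\sigma_{x_i}(z)+M\|y-z\|\}.$$

This function is $M$-Lipschitz and agrees with $\sigma_{x_i}$ on $C$, so the proof of Corollary 3.1 is unchanged.

By part (b), $(1+o(1))M^2d^2\epsilon^{-2}$ iterations suffice for $\Delta(N)\le\epsilon$, as $Md/\epsilon\to\infty$. The corresponding factor in Theorem 3.3 of Ref. 2 is at least 4. This comparison of constants is asymptotic; for moderate $N$, the bound of Ref. 2 is the smaller one.

The second corollary concerns function values. It needs no Lipschitz condition on the level functions.

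**Corollary 3.2.** Let $u$ minimize $f$ over $C$. Assume that, for some $L,\nu>0$,

$$f(y)-f(u)\le L\|y-u\|^\nu,\quad\text{for all }y\in X\text{ with }\|y-u\|\le d.$$

Let $\varphi_i=\min_{j\le i}f(x_j)-f(u)$, with $\varphi_i=0$ after termination. Then,

$$\sum_{i=1}^\infty\varphi_i^{2/\nu}\le cL^{2/\nu}d^2,\qquad \varphi_i=o(i^{-\nu/2}).$$

**Proof.** If $\varphi_N>0$, then Proposition 2.1 gives $r_i(u)>0$ and $\varphi_i\le L\delta_i(u)^\nu$ for $i\le N$. Once $\varphi_i$ vanishes, it remains zero. Apply Theorem 3.1(a) and (c). □

In fixed dimension, the method of Ref. 10 converges linearly. Hence, the $o$-estimates are of interest mainly in infinite dimension, while in $\mathbb R^n$ the gain is that the sums are bounded independently of $n$. Additional cuts cannot increase the best error. Alternating Algorithm 3.1 with another method therefore retains the best-error guarantees of both, at twice the number of iterations.

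## 4. Application to Variational Inequality Problems

Let $F:C\to X$. We call $u\in C$ a weak solution of the variational inequality defined by $F$ and $C$ if

$$\langle F(x),x-u\rangle\ge0,\quad\text{for all }x\in C.$$

If $F$ is monotone, every solution in the usual sense has this property. As in Ref. 2, we use $y\mapsto\langle F(x),y-x\rangle$ in place of a level function. Thus, $g_i=F(x_i)$ in Algorithm 3.1, and termination means that $F(x_i)=0$.

**Theorem 4.1.** Assume that $\|F\|\le M$ on $C$, that $u$ is a weak solution, and that the algorithm does not terminate. Let

$$R_i=\frac1i\sum_{j=1}^i\langle F(x_j),x_j-u\rangle.$$

Then, $\sum_iR_i^2\le cM^2d^2$ and $R_i=o(i^{-1/2})$.

**Proof.** We have $r_j(u)\ge0$ and $0\le R_i\le M\bar r_i(u)$. Apply Theorem 3.1. □

The residual $R_i$ is measured at a fixed solution. The theorem makes no assertion about the gap function, in which a supremum over $u$ is taken.

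If $F(x)$ is a subgradient of a convex function $f$ and $u$ minimizes $f$ over $C$, then

$$f\Big(\frac{x_1+\cdots+x_i}{i}\Big)-f(u)\le R_i.$$

In this case, the averaged iterates have square-summable errors, although $f$ is never evaluated.

## 5. Worst-Case Examples

In this section, we examine the sharpness of Theorem 3.1. A deterministic method is any rule which chooses $x_i\in C$ from the function values and level functions received earlier.

First, we show that every nonincreasing square-summable sequence can be forced. The construction is the classical resisting oracle of Ref. 5, with unequal offsets.

**Proposition 5.1.** Let $N\le\infty$ and $\dim X\ge2N$, and let $C$ be the ball of radius $R$ about $0$. Let $\epsilon_1\ge\epsilon_2\ge\cdots>0$ satisfy $\sum_{i\le N}\epsilon_i^2\le R^2$. For every deterministic method, there exist a convex 1-Lipschitz function $f$, a minimizer $u\in C$, and a choice of level functions such that

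$$r_i(u)\ge f(x_i)-f(u)\ge\epsilon_i,\quad\text{for all }i\le N.$$

**Proof.** When $x_i$ is proposed, choose a unit vector $e_i$ orthogonal to $x_1,\ldots,x_i$ and to $e_1,\ldots,e_{i-1}$. Return the value

$$\max_{j\le i}\{\langle e_j,x_i\rangle+\epsilon_j\}\ge\epsilon_i$$

and the function $\langle e_j,\cdot-x_i\rangle$ for a maximizing index $j$. Define

$$f(x)=\max\Big\{0,\ \sup_{j\le N}\big(\langle e_j,x\rangle+\epsilon_j\big)\Big\},\qquad u=-\sum_{j\le N}\epsilon_je_j.$$

At $x_i$, a term with $j>i$ equals $\epsilon_j\le\epsilon_i$. Thus, the returned value is $f(x_i)$, and the returned slope is a subgradient of $f$ at $x_i$. Since $u\in C$ and $f(u)=0$, the assertion follows. □

Take $\epsilon_i=R/\sqrt N$, and let first $N$ and then $K$ tend to infinity. This shows that the coefficient of $\|u-x_0\|$ in Theorem 3.1(b) cannot be lowered.

Next, we show that (2) requires a change of method. Algorithm 3.3 of Ref. 2 projects the best iterate on

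$$Q_i=\{x\in C:\sigma_i(x)\le-\lambda\Delta(i)\}.$$

We number its iterates from 1 and take its tolerance small enough for $N$ iterations to be made.

**Proposition 5.2.** Let $\lambda\in(0,1)$ and $N\ge1$, and let $C$ be the unit ball of $\mathbb R^{N+1}$. There exist a continuous quasiconvex function with minimizer $u=0$, a starting point, and 2-Lipschitz level functions for which Algorithm 3.3 of Ref. 2 gives

$$\sum_{i=1}^N\sigma_i(u)^2\ge(\lambda/12)^2\ln N,\qquad \sigma_N(u)<0.$$

**Proof.** Let $e_0,\ldots,e_N$ be an orthonormal basis. Set $\alpha=\lambda/12$, $\epsilon_i=\alpha/\sqrt i$, and $x_1=e_0$. Define

$$g_i=e_i+\epsilon_i\frac{x_i}{\|x_i\|^2},\qquad \sigma_{x_i}(y)=\langle g_i,y-x_i\rangle,\qquad x_{i+1}=\pi(x_i,Q_i).$$

We claim that

$$x_i\in\operatorname{span}\{e_0,\ldots,e_{i-1}\},\qquad \|x_i\|\ge4\alpha.$$

This is true for $i=1$. Assume that it holds up to $i$. Then, for $j\le i$,

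$$\sigma_{x_j}(y)=\langle g_j,y\rangle-\epsilon_j,\qquad \|g_j-e_j\|\le\frac1{4\sqrt j}.$$

The point $y=-(e_1+\cdots+e_i)/\sqrt i$ lies in $C$ and satisfies $\langle x_j,y\rangle\le\|x_j\|\sqrt{j/i}$. Hence, $\sigma_{x_j}(y)\le-3/(4\sqrt i)$ for $j\le i$. Thus, $\lambda\Delta(i)\ge9\alpha/\sqrt i$, and

$$\sigma_{x_j}(x_{i+1})\le-9\alpha/\sqrt i,\qquad j\le i.\tag{9}$$

Summing (9) and using $\sum_{j\le i}j^{-1/2}\le2\sqrt i$, we obtain

$$\Big\langle\sum_{j\le i}g_j,\,x_{i+1}\Big\rangle\le-7\alpha\sqrt i.$$

Since $\|\sum_{j\le i}g_j\|\le\tfrac32\sqrt i$, it follows that $\|x_{i+1}\|\ge4\alpha$. The orthogonal projector on $\operatorname{span}\{e_0,\ldots,e_i\}$ fixes $x_i$ and maps $Q_i$ into itself, so $x_{i+1}$ lies in this span. This proves the claim.

Now let

$$f(y)=\max\Big\{0,\ \max_{j\le N}\big[\epsilon_j+\sqrt N\min\{0,\sigma_{x_j}(y)\}\big]\Big\}.$$

Each term in square brackets is a continuous nondecreasing function of an affine function. Hence, $f$ is continuous and quasiconvex. Also, $f(0)=0$.

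At $x_i$, the terms with $j<i$ are negative by (9), and those with $j>i$ are less than $\epsilon_i$. Thus, $f(x_i)=\epsilon_i$. Consequently, $\sigma_{x_i}$ is a level function at $x_i$, and the latest iterate is always the best one. The sequence constructed is therefore a run of the algorithm. Finally, $\sigma_i(0)=-\alpha/\sqrt i$, which gives the assertion. □

Our last example shows that the best and mean errors in Theorem 3.1(a) cannot be replaced by the individual errors.

**Proposition 5.3.** Let $N=m^2$, and let $C$ be the ball of radius 4 about $0$ in $\mathbb R^{N+m}$. For every deterministic method, there exist a continuous quasiconvex function, a minimizer $u\in C$, and a choice of level functions such that $r_i(u)>0$ for $i\le N$ and

$$\sum_{i=1}^Nr_i(u)^2\ge\sqrt N/2.$$

**Proof.** Let $v_1,\ldots,v_m,e_1,\ldots,e_N$ be an orthonormal basis. When $x_i$ is proposed, choose $s_i=\pm1$ with $s_i\langle e_i,x_i\rangle\le0$. The candidate minimizers are

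$$u_j=v_j+\frac3m\sum_{i=1}^Ns_ie_i,\qquad j=1,\ldots,m.$$

They have norm $\sqrt{10}$ and so belong to $C$.

If $\langle v_l,x_i\rangle\le2/m$ for some $l$, set $a_i=-(v_l+s_ie_i)/\sqrt2$. Then, $r_i(u_j)\ge1/(\sqrt2\,m)$ for all $j$, and $r_i(u_l)\ge1/\sqrt2$. Otherwise, set $a_i=(v_1+\cdots+v_m)/\sqrt m$. Then, $r_i(u_j)\ge1/\sqrt m$ for all $j$. In either case, return the value $1/(2m)$ and the function $\langle a_i,\cdot-x_i\rangle$.

At each iteration, the mean of $r_i(u_j)^2$ over $j$ is at least $1/(2m)$. Hence, some $u=u_j$ satisfies the required inequality. Since $r_i(u)\ge1/(2m)$ for all $i\le N$, every answer is valid for

$$f(y)=\min\{\|y-u\|,\,1/(2m)\}.\qquad\square$$
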